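# An accelerated three-term algorithm with optimal $O(\varepsilon^{-5/3})$ complexity under Lipschitz first and third derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Hu proved that their three-term conjugate gradient algorithm drives the gradient to zero. We add an acceleration cycle to their iteration. For every $C^2$ function that is bounded below and has a Lipschitz gradient, the new algorithm converges in the same sense and satisfies a dimension-free complexity bound governed by a one-sided modulus of smoothness of the Hessian. It needs no problem constants. If the third derivative is also Lipschitz, it finds a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-5/3})$ evaluations. This removes the logarithm from the best previous bound and matches the known lower bound. We also prove optimality among deterministic methods, for small $\varepsilon$, when the second or third derivative is Hölder continuous. A variant that knows the smoothness constants attains these Lipschitz and Hölder rates without function values, and so applies to nonlinear equations whose potential is bounded below.

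**MSC:** 90C26; 90C60

**Keywords:** Conjugate gradient; Global convergence; Evaluation complexity; Negative curvature

## 1 Introduction

Conjugate gradient methods suit large problems because they store only a few vectors. Consider the model

$$\min\{f(x)\mid x\in\mathbb R^n\},\tag{1.1}$$

where $f\in C^2$ may be nonconvex. Write $g=\nabla f$ and $g_k=g(x_k)$. A line search method sets $x_{k+1}=x_k+\alpha_kd_k$. The Yuan–Wei–Lu (YWL) line search [2] requires

$$f(x_k+\alpha_kd_k)\le f(x_k)+\iota\alpha_kg_k^Td_k+\alpha_k\min[-\iota_1g_k^Td_k,\ \iota\alpha_k\|d_k\|^2/2]\tag{1.2}$$

and

$$g(x_k+\alpha_kd_k)^Td_k\ge\tau g_k^Td_k+\min[-\iota_1g_k^Td_k,\ \iota\alpha_k\|d_k\|^2],\tag{1.3}$$

where $0<\iota_1<\iota<1/2$ and $\iota<\tau<1$. Yuan and Hu [1] combined it with a three-term direction. Their Theorem 3.1 gives $\|g_k\|\to0$ when the initial level set is bounded and $g$ is Lipschitz. It gives no rate.

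Later work counts the effort needed to reach $\|g\|\le\varepsilon$. Restarted conjugate gradient methods have $O(\varepsilon^{-2})$ bounds [3], and for a fixed function such bounds can be refined to $o(\varepsilon^{-2})$ [4]. Carmon et al. [5] obtained $O(\varepsilon^{-7/4}\log\varepsilon^{-1})$ when the Hessian is also Lipschitz, and

$$O(\varepsilon^{-5/3}\log\varepsilon^{-1})\tag{1.4}$$

when the third derivative is. Li and Lin [6] removed the first logarithm, and Marumo and Takeda [7] treated Hölder Hessians with unknown constants. Xiong, Jerad, and Cartis [8] reached the exponent $5/3$ with unknown constants, still with logarithmic factors.

Zhou [9] proved the lower bounds $\Omega(\varepsilon^{-7/4})$ and $\Omega(\varepsilon^{-5/3})$, which were extended to randomized methods in [10, 11]. These papers leave two gaps. Zhang et al. [11] list the logarithm in (1.4) as unresolved. Zhou, Sugiyama, and Suzuki [10] note that without function values the optimal exponent is only known to lie between $5/3$ and $7/4$.

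We close both gaps while strengthening the theorem of Yuan and Hu. For $C^2$ functions that are bounded below and have a Lipschitz gradient, our results are as follows.

- The new algorithm satisfies $\|g_k\|\to0$, stores $O(n)$ numbers, and needs no problem constants.
- One complexity bound covers every modulus of smoothness of the Hessian. For Lipschitz third derivatives it is $O(\varepsilon^{-5/3})$.
- For a broad class of moduli, including the Hölder ones, the bound is optimal among deterministic methods when $\varepsilon$ is small.
- The unmodified algorithm of [1] can need order $\varepsilon^{-2}$ iterations on quadratics, so some modification is necessary.
- With known two-sided smoothness bounds, the optimal order is attained from gradients alone.

Section 2 states the algorithm, and Section 3 proves the main theorem. Section 4 gives the lower bounds. Sections 5 and 6 treat nonlinear equations and the gradient-only model. The norm is Euclidean, and $C$ denotes an absolute constant that may change from line to line.

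## 2 New accelerated three-term algorithm

We keep the direction of [1]: $d_0=-g_0$ and

$$d_{k+1}=-\eta_1g_{k+1}+(1-\eta_1)\frac{(d_k^Tg_{k+1})y_k^*-(g_{k+1}^Ty_k^*)d_k}{\delta_k}.\tag{2.1}$$

Here $\eta_1,\dots,\eta_5>0$, $s_k=x_{k+1}-x_k$, $y_k^*=g_{k+1}-\|g_{k+1}\|^2g_k/\|g_k\|^2$, and

$$\delta_k=\max\{\min(\eta_5|s_k^Ty_k^*|,|d_k^Ty_k^*|),\ \eta_2\|y_k^*\|\|d_k\|,\ \eta_3\|g_k\|^2\}+\eta_4\|d_k\|^2 .$$

After each line search we run a cycle, which is the source of the acceleration. Regularizing $f$, testing convexity along the way, and exploiting a failed test are ideas of [5]. The decreasing momentum is a variant of OGM-G [12] and FISTA-G [13], which make gradients of convex functions small. The additional ingredients here are a symmetric probe that needs no bound on $f$ at the extrapolated points, and a doubling and halving rule for the cycle length.

The cycle receives a point $z$, numbers $L,G>0$, and an integer $K\ge2$. Put

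$$\mu=\frac L{K^2},\qquad r=\frac G{200\mu}.\tag{2.2}$$

Define $\theta_{K-1}=2$, $\theta_{K-2}=3$, and

$$\theta_{i-1}=\sqrt{\theta_i^2+\theta_i+1}\quad(0\le i\le K-2),\qquad \beta_i=\frac{\theta_i}{\theta_{i-1}+1}\in(0,1)\quad(0\le i<K).$$

Starting from $u_0=z$ and $p_0=0$, the cycle uses the three-term recurrence

$$v_i=u_i+\beta_ip_i,\qquad p_{i+1}=-\frac{g(v_i)}{2L}+\beta_ip_i-\frac{v_i-z}{K^2},\qquad u_{i+1}=u_i+p_{i+1}.\tag{2.3}$$

Let $D(u,v)=f(u)-f(v)$. Section 5 will replace $D$ by an approximation. Call the pair $(u,v)$ *concave* if

$$D(u,v)-g(v)^T(u-v)<-\tfrac\mu2\|u-v\|^2 .$$

**Procedure Cycle$(z,L,K,G)$.** It returns a point and a label.

- **C1:** For $i=0,\dots,K-1$, compute (2.3) and make these tests in order.
  - (a) If $(u_i,v_i)$ is concave, go to C5 with this pair.
  - (b) If $f(u_{i+1})>f(v_i)+g(v_i)^T(u_{i+1}-v_i)+\frac L2\|u_{i+1}-v_i\|^2$, return $(z,\textit{stiff})$.
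  - (c) If $\|u_{i+1}-z\|^2+K^2\|p_{i+1}\|^2\ge r^2$, return $(u_{i+1},\textit{descent})$.
- **C2:** If $D(u_K,z)\le-2\mu r^2$, return $(u_K,\textit{descent})$.
- **C3:** If $(u_K,v_i)$ is concave for some $i<K$, go to C5 with one such pair.
- **C4:** If $\|g(u_K)\|\le G/2$, return $(u_K,\textit{small})$. Otherwise return $(z,\textit{stiff})$.
- **C5:** For the concave pair $(u,v)$, put $w_\pm=v\pm4r(u-v)/\|u-v\|$. If $D(w,z)\le-2\mu r^2$ for some $w\in\{w_+,w_-\}$, return $(w,\textit{descent})$. Otherwise return $(z,\textit{null})$.

Step C3 can regenerate the $v_i$ by repeating (2.3). A cycle therefore needs $O(n)$ storage and at most $CK$ evaluations.

**Algorithm 2.1**

- **Step 1:** Choose $x_0$, $L_0>0$, $0<\iota_1<\iota<1/2$, and $\eta_1,\dots,\eta_5>0$. Set $k=0$, $d_0=-g_0$, $\alpha_{-1}=1/L_0$, and $(L,K,G)=(L_0,2,\|g_0\|)$.
- **Step 2:** If $g_k=0$, stop.
- **Step 3:** Let $\alpha_k$ be the largest of $\alpha_{k-1},\alpha_{k-1}/2,\dots$ that satisfies (1.2).
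- **Step 4:** Obtain $x_{k+1}$ and a label from Cycle$(x_k+\alpha_kd_k,L,K,G)$.
- **Step 5:** Update the parameters according to the label.
  - *Descent*: set $K:=2K$.
  - *Null* with $K>2$: set $K:=K/2$.
  - *Small*: set $G:=G/2$ and $K:=2$.
  - *Stiff*, or *null* with $K=2$: set $L:=4L$ and $K:=2$.
- **Step 6:** Compute $d_{k+1}$ from (2.1), increase $k$ by one, and go to Step 2.

## 3 Important characteristics

The first lemma is the sufficient descent and trust region property of [1].

**Lemma 3.1.** *With $c_1=\min\{1,\eta_1\}$ and $c_2=\max\{1,\eta_1+2|1-\eta_1|/\eta_2\}$,*

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|.\tag{3.1}$$

*Proof.* The numerator in (2.1) is orthogonal to $g_{k+1}$. Its norm is at most $2\|g_{k+1}\|\|y_k^*\|\|d_k\|\le2\delta_k\|g_{k+1}\|/\eta_2$. □

**Assumption 1.** The function $f\in C^2(\mathbb R^n)$ satisfies $f(x_0)-\inf f\le\Delta<\infty$, and $g$ is Lipschitz with constant $\zeta>0$.

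The level set $\pi=\{x\mid f(x)\le f(x_0)\}$ may be unbounded. For $\rho>0$ define

$$\omega(\rho)=\sup\ e^T\big[\nabla^2f(x+te)-2\nabla^2f(x)+\nabla^2f(x-te)\big]e,\tag{3.2}$$

where the supremum is over $\operatorname{dist}(x,\pi)\le\rho$, $\|e\|=1$, and $0\le t\le\rho$. There is no absolute value in (3.2). The function $\omega$ is nondecreasing, and $0\le\omega\le4\zeta$.

The next lemma describes the probe in C5. Unlike the third-order estimate in [5], it measures the decrease from $f(u)$ alone, however large $f(v)$ may be.

**Lemma 3.2.** *Let $u\in\pi$, $0<\ell=\|u-v\|<R$, and $e=(u-v)/\ell$. Then*

$$\min_\pm f(v\pm Re)\le f(u)+(R^2-\ell^2)\left[\frac{f(u)-f(v)-g(v)^T(u-v)}{\ell^2}+\frac{\omega(R)}4\right].$$

*Proof.* Put $\varphi(t)=f(v+te)$ and write divided differences with square brackets. The first fraction in the statement is $\varphi[0,0,\ell]$. Linear interpolation at $\pm R$ gives

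$$\frac{R+\ell}{2R}\varphi(R)+\frac{R-\ell}{2R}\varphi(-R)=\varphi(\ell)+(R^2-\ell^2)\varphi[-R,R,\ell].$$

The left side is at least $\min_\pm\varphi(\pm R)$. The Hermite–Genocchi formula states that

$$\varphi[t_1,t_2,t_3]=\int_S\varphi''(\lambda_1t_1+\lambda_2t_2+\lambda_3t_3)\,d\lambda_1d\lambda_2,$$

where $\lambda_3=1-\lambda_1-\lambda_2$ and $S=\{\lambda_1,\lambda_2,\lambda_3\ge0\}$ has area $1/2$. Put $t=(\lambda_2-\lambda_1)R$. By symmetry in $\lambda_1$ and $\lambda_2$,

$$\varphi[-R,R,\ell]-\varphi[0,0,\ell]=\frac12\int_S\big[\varphi''(\lambda_3\ell+t)-2\varphi''(\lambda_3\ell)+\varphi''(\lambda_3\ell-t)\big]\,d\lambda_1d\lambda_2 .$$

The point $v+\lambda_3\ell e$ is within distance $R$ of $u\in\pi$, and $|t|\le R$. Hence the integrand is at most $\omega(R)$. □

To study (2.3), put $F(x)=f(x)+\mu\|x-z\|^2$. Then $u_{i+1}=v_i-\nabla F(v_i)/(2L)$.

**Lemma 3.3.** *Suppose that*

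$$F(u_{i+1})-F(u)\le L\big(\|v_i-u\|^2-\|u_{i+1}-u\|^2\big)\tag{3.3}$$

*for $0\le i<K$ and $u\in\{u_i,u_K\}$. Then*

$$\|\nabla F(v_{K-1})\|^2\le1100\,\mu\,\big(F(z)-F(u_K)\big).$$

*Proof.* Put $\Phi_i=(F(u_i)-F(u_K))/L$, $E_i=\|u_i-u_K\|^2$, and $E_{-1}=E_0$. Since $2(u_i-u_K)^Tp_i=E_i-E_{i-1}+\|p_i\|^2$, the two cases of (3.3) read

$$\Phi_{i+1}-\Phi_i\le\beta_i^2\|p_i\|^2-\|p_{i+1}\|^2,$$

$$\Phi_{i+1}\le(E_i-E_{i+1})-\beta_i(E_{i-1}-E_i)+\beta_i(1+\beta_i)\|p_i\|^2 .$$

Define positive weights by $A_{K-1}=1$, $B_i=A_i/\theta_i$, and $A_{i+1}=A_i+B_i$. Then $B_i\beta_i=B_{i-1}$ for $i\ge1$. Multiply the two inequalities by $A_i$ and $B_i$, respectively, and sum over $i$.

The left sides telescope to $-A_0\Phi_0$. The terms in $E$ telescope to $B_{K-1}E_{K-1}=\|p_K\|^2/2$, so the total coefficient of $\|p_K\|^2$ is $-1/2$. For $1\le i<K$, the coefficient of $\|p_i\|^2$ is

$$A_{i+1}\beta_i^2+B_{i-1}-A_{i-1}=-A_{i-1}\frac{\theta_{i-1}^2-\theta_i^2-\theta_i-1}{\theta_{i-1}(\theta_{i-1}+1)} .$$

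This is $0$ for $i\le K-2$ and $-1/8$ for $i=K-1$. Thus $\|p_{K-1}\|^2/8+\|p_K\|^2/2\le A_0\Phi_0$. As $\beta_{K-1}=1/2$,

$$\|\nabla F(v_{K-1})\|^2=4L^2\|\tfrac12p_{K-1}-p_K\|^2\le16L^2A_0\Phi_0 .$$

Finally, $\theta_{i-1}\ge\theta_i+1/2$ gives

$$A_0=\prod_{i=0}^{K-2}\frac{\theta_i^2}{\theta_{i-1}^2-1}\le\frac9{\theta_{-1}^2}\prod_{m\ge7}\Big(1-\frac4{m^2}\Big)^{-1}\le\frac{36}{K^2}\cdot\frac{28}{15}.$$

Hence $16LA_0\le1100\mu$. □

The next lemma allows an inexact $D$, for later use.

**Lemma 3.4.** *Let Assumption 1 hold, let $z\in\pi$, and suppose that*

$$|D(u,v)-f(u)+f(v)|\le\frac\mu{100}\|u-v\|^2\quad\text{whenever }\|u-v\|\le6r.\tag{3.4}$$

*The point $x$ returned by the cycle satisfies $f(x)\le f(z)$. Moreover:*

1. *the label descent implies $f(x)\le f(z)-\mu r^2$;*
2. *the label small implies $\|g(x)\|\le G/2$;*
3. *the label stiff implies $L<\zeta$;*
4. *the label null implies $\omega(4r)>\mu$.*

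*Proof.* Suppose $\|u-v_i\|\le6r$ and $(u,v_i)$ is not concave. By (3.4),

$$F(u)\ge F(v_i)+\nabla F(v_i)^T(u-v_i).$$

If test (b) does not end the cycle at index $i$, then $\mu\le L/4$ gives

$$F(u_{i+1})\le F(v_i)+\nabla F(v_i)^T(u_{i+1}-v_i)+L\|u_{i+1}-v_i\|^2 .$$

Subtracting and using $\nabla F(v_i)=2L(v_i-u_{i+1})$ yields (3.3) for this $u$.

Whenever index $i$ is reached, the earlier tests (c) give $\|u_i-z\|<r$ and $\|p_i\|<r/2$. Thus $\|v_i-z\|<3r/2$. If C1 is completed, then also $\|u_K-z\|<r$. Every pair tested for concavity therefore has distance at most $5r/2$, and $\|w_\pm-z\|\le11r/2$. So (3.4) applies to every use of $D$.

Once index $i$ has passed (a) and (b), sum (3.3) at the indices $j\le i$ with $u=u_j$. Since $\beta_j<1$, we obtain

$$f(u_{i+1})\le f(z)-\mu\big(\|u_{i+1}-z\|^2+K^2\|p_{i+1}\|^2\big).\tag{3.5}$$

This proves assertion 1 for a return from (c). For a return from C2 or C5, the error in $D$ is at most $0.3025\mu r^2$, so assertion 1 holds again. Together with (3.5), this gives $f(x)\le f(z)$ in all cases. Assertion 2 is the test in C4.

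Suppose $L\ge\zeta$. Then (b) never ends the cycle. If C4 is reached, Lemma 3.3 applies, and C2 gives

$$F(z)-F(u_K)\le f(z)-f(u_K)\le2.01\mu r^2 .$$

Hence $\|\nabla F(v_{K-1})\|\le48\mu r$. As $\nabla F$ is $(3L/2)$-Lipschitz,

$$\|g(u_K)\|\le\tfrac74\|\nabla F(v_{K-1})\|+2\mu r\le86\mu r<G/2 .$$

This proves assertion 3.

Finally, suppose C5 is reached and $\omega(4r)\le\mu$. The point $u$ is $z$ or satisfies (3.5), so $f(u)\le f(z)$. Lemma 3.2 with $R=4r$ gives

$$\min_\pm f(w_\pm)\le f(z)-\Big(16-\frac{25}4\Big)\Big(\frac12-\frac1{100}-\frac14\Big)\mu r^2=f(z)-2.34\mu r^2 .$$

Since $2.34-0.3025>2$, the label is *descent*. This proves assertion 4. □

Let $N(\varepsilon)$ count all function and gradient evaluations up to the first iterate with $\|g_k\|\le\varepsilon$. Put

$$\bar L=\max\{L_0,16\zeta\},\qquad N_0=\log\Big(2+\frac{c_2^2\zeta}{c_1L_0}\Big).$$

The number $N_0$ does not depend on $\varepsilon$.

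**Theorem 3.1.** *Under Assumption 1, Algorithm 2.1 either stops at a stationary point or satisfies $\sum_k\|g_k\|^2<\infty$, and hence $\|g_k\|\to0$.*

*Let $\varepsilon>0$. Let $a>0$ satisfy $\omega(\varepsilon/a)\le a$, or let $a\ge0$ be such that $f+\frac a2\|\cdot\|^2$ is convex. Then*

$$N(\varepsilon)\le C\left(\frac{\Delta\sqrt{\bar La}}{\varepsilon^2}+\frac{\sqrt{\bar L\Delta}}\varepsilon+N_0\right).\tag{3.6}$$

*Proof. Convergence.* By (3.1) and the Lipschitz condition, (1.2) holds for every step of length at most $c_1/(\zeta c_2^2)$. Thus

$$\alpha_k\ge\alpha_{\min}:=\min\{1/L_0,\ c_1/(2\zeta c_2^2)\}.$$

Each search starts from the previous step length, so Step 3 rejects at most $CN_0$ trials in the whole run. Lemma 3.4 and (1.2) give

$$f(x_{k+1})\le f(x_k+\alpha_kd_k)\le f(x_k)-(\iota-\iota_1)c_1\alpha_{\min}\|g_k\|^2 .$$

Summation proves the first assertion.

*Stages.* Assume $\|g_0\|>\varepsilon$, and consider only the iterations before the first index with $\|g_k\|\le\varepsilon$. It suffices to bound the sum of their values of $K$. At iteration $k$ we have $G\ge\min_{j\le k}\|g_j\|>\varepsilon$.

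A concave pair implies $\mu<\zeta$, so a null cycle with $K=2$ implies $L<4\zeta$. With assertion 3 of Lemma 3.4, this shows that $L\le\bar L$ throughout.

Divide the iterations into stages on which $(L,G)$ is constant. From one stage to the next, $\sqrt L/G$ doubles. Therefore

$$\sum_{\text{stages}}\frac{\sqrt{L\Delta}}G\le\frac{2\sqrt{\bar L\Delta}}\varepsilon .\tag{3.7}$$

There are at most $1+\log_2(\|g_0\|/\varepsilon)+\log_4(\bar L/L_0)$ stages. Since $\|g_0\|^2\le2\zeta\Delta$, this number is at most $C(N_0+\sqrt{\bar L\Delta}/\varepsilon)$.

*Paired cycles.* A stage starts with $K=2$. Every cycle before its last one is either a descent, which doubles $K$, or a null cycle, which halves it. Pair each such null cycle of length $K$ with the latest preceding descent of length $K/2$ in that stage. Upward and downward moves between $K/2$ and $K$ alternate, so no descent is used twice.

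The null cycle satisfies

$$\mu=L/K^2<aG/\varepsilon .\tag{3.8}$$

Indeed, suppose $\mu\ge aG/\varepsilon\ge a$. Under the first hypothesis on $a$, we have $4r\le\varepsilon/a$ and hence $\omega(4r)\le\mu$, contrary to Lemma 3.4. Under the second, no concave pair exists.

The paired descent lowers $f$ by an amount $P\ge G^2K^2/(400^2L)$. By (3.8) and $G>\varepsilon$,

$$K\le400^2P\,\frac{\sqrt{L\mu}}{G^2}\le400^2P\,\frac{\sqrt{\bar La}}{\varepsilon^2}.$$

The decreases $P$ sum to at most $\Delta$ over all stages. Thus the paired cycles have total length at most $C\Delta\sqrt{\bar La}/\varepsilon^2$.

*Other cycles.* Let $K'$ be the length of the last cycle of a stage. The earlier unpaired descents have distinct lengths, all powers of two below $K'$. Their lengths and $K'$ therefore sum to at most $2K'$.

If $K'>2$, the stage contains a descent of length $K'/2$. Its decrease is at most $\Delta$, so $K'\le400\sqrt{L\Delta}/G$. Summing with (3.7) and the bound on the number of stages proves (3.6). □

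**Corollary 3.1.** *Let Assumption 1 hold.*

1. *If $\pi$ is bounded, as in [1], then $N(\varepsilon)=o(\varepsilon^{-2})$.*
2. *If $\omega(\rho)\le M\rho^\sigma$ for all $\rho>0$, where $M>0$ and $0<\sigma\le2$, then*

$$N(\varepsilon)\le C\left(\Delta\bar L^{1/2}M^{\frac1{2+2\sigma}}\varepsilon^{-\frac{4+3\sigma}{2+2\sigma}}+\frac{\sqrt{\bar L\Delta}}\varepsilon+N_0\right).\tag{3.9}$$

3. *If $\nabla^3f$ is $M$-Lipschitz, then*

$$N(\varepsilon)\le C\left(\Delta\bar L^{1/2}M^{1/6}\varepsilon^{-5/3}+\frac{\sqrt{\bar L\Delta}}\varepsilon+N_0\right).$$

*Proof.* For fixed $\rho$, take $a=\max\{\varepsilon/\rho,\omega(\rho)\}$. This gives $\limsup_{\varepsilon\to0}\varepsilon^2N(\varepsilon)\le C\Delta\sqrt{\bar L\omega(\rho)}$. If $\pi$ is bounded, uniform continuity of the Hessian near $\pi$ gives $\omega(\rho)\to0$ as $\rho\to0$. This proves part 1.

For part 2, take $a=(M\varepsilon^\sigma)^{1/(1+\sigma)}$. For part 3, restrict $f$ to a line and use

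$$\varphi''(t)-2\varphi''(0)+\varphi''(-t)=\int_0^t[\varphi'''(s)-\varphi'''(s-t)]\,ds\le Mt^2 .\qquad\square$$

*Remark 3.1.* A $\sigma$-Hölder Hessian gives (3.9) with $\sigma\le1$, which is the order found in [7]. By the last identity, a $(\sigma-1)$-Hölder third derivative gives the range $1<\sigma\le2$. For $f\in C^4$, part 3 needs only the one-sided bound $\nabla^4f(x)[e,e,e,e]\le M$ for unit $e$. For convex and weakly convex functions, optimal parameter-free methods were already known [14].

*Remark 3.2.* Step 3 may instead use the full YWL search (1.2)–(1.3). Then $\alpha_k\ge(1-\tau)c_1/(\zeta c_2^2)$, and the same proof applies. In that case (3.6) counts the evaluations outside the line searches.

## 4 Worst-case results

### 4.1 A lower bound for deterministic methods

Let $\omega_*(\rho)$ be the two-sided version of (3.2), with an absolute value and with $x$ ranging over $\mathbb R^n$. Thus $\omega\le\omega_*$.

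Call $W:(0,\infty)\to(0,\infty)$ a *modulus* if $W(t)$ is nondecreasing and $W(t)/t^2$ is nonincreasing. A modulus is continuous, so $W(\varepsilon/a)=a$ has a unique solution $a=a_W(\varepsilon)$. Let $\mathcal F(\Delta,\zeta,W)$ consist of the functions, in all dimensions, that satisfy Assumption 1 with $x_0=0$ and have $\omega_*\le W$.

The next proof adapts the block chain of Zhou [9] and the scalar transition argument in [11, Lemma A.2].

**Theorem 4.1.** *There are absolute constants $c,C_1>0$ with the following property. If $a=a_W(\varepsilon)$ satisfies $C_1\varepsilon^2/\Delta\le a\le\zeta$, then every deterministic method using values and gradients needs at least $c\Delta\sqrt{\zeta a}/\varepsilon^2$ queries to reach $\|g\|\le\varepsilon$ on some $f\in\mathcal F(\Delta,\zeta,W)$.*

*Proof.* A method is *zero-respecting* if it starts at $0$ and each query is supported in the union of the supports of the earlier gradients. By [15, Proposition 1], a lower bound for these methods holds for all deterministic methods if the class is invariant under $f\mapsto f(U^T\cdot)$ whenever $U^TU=I$. Our class has this invariance.

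*Construction.* Fix smooth functions $\psi,\psi_0:\mathbb R\to[0,3]$ that vanish on $[1,\infty)$ and satisfy

$$\psi(0)=0,\qquad\psi=3\text{ on }(-\infty,-\tfrac18]\cup[\tfrac18,\tfrac78],\qquad\psi_0=3\text{ on }(-\infty,\tfrac78].$$

Let $C_0\ge1$ bound their first three derivatives. Put $\psi_s=\psi$ for $s\ne0$.

For integers $K\ge1$ and $T\ge4$, index the coordinates of $z$ cyclically modulo $2KT$. For $s$ modulo $T$, let $m_s$ be the mean of $z$ over the block $I_s=\{2Ks+1,\dots,2Ks+K\}$. Define

$$H(z)=\frac K2\sum_j(z_{j+1}-z_j)^2+\sum_s\int_{m_s}^\infty\psi_s(t)\,dt .$$

Then $H\ge0$ and $H(0)\le3T$.

The gradient at $0$ is supported on $I_0$. Each later gradient extends the support by at most one index at either end, apart from filling in blocks that the support already meets. Consecutive blocks are separated by $K$ indices. Hence the first $K\lfloor T/2\rfloor$ queries of a zero-respecting method have $m_{\lfloor T/2\rfloor}=0$.

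*The gradient at these queries.* Fix $s$ and put $w_j=K^{-2}\sum_{i\in I_s}(2K-|j-i|)_+$, using cyclic distance. Then $0\le w_j\le2$, $w_j\ge1$ on $I_s$, and at most $5K$ entries are nonzero. Also

$$m_{s+1}-2m_s+m_{s-1}=\sum_jw_jK(z_{j+1}-2z_j+z_{j-1}),$$

$$K(z_{j+1}-2z_j+z_{j-1})=-\partial_jH-\frac1K\sum_l\psi_l(m_l)\mathbf 1_{I_l}(j).$$

Suppose $\sqrt{20K}\,\|\nabla H\|<1/2$. By the Cauchy–Schwarz inequality,

$$m_{s+1}-2m_s+m_{s-1}<\tfrac12-\psi_s(m_s)\quad\text{for all }s.\tag{4.1}$$

At a smallest $m_s$ the left side is nonnegative, so all $m_s>-1/8$. If $m_s\le7/8$, the left side then exceeds $-2$, so $\psi_s(m_s)\ne3$. Hence $m_0>7/8$, and no $m_s$ lies in $[1/8,7/8]$.

Since one mean is zero, some $s$ has $m_{s-1}>7/8$ and $m_s<1/8$. There the left side of (4.1) exceeds $1/2$, a contradiction. Thus $\sqrt K\|\nabla H\|>1/9$ at all these queries.

*Scaling.* Put

$$b=\frac a{8C_0},\qquad\rho=\frac{9\varepsilon}b,\qquad K=\big\lfloor\sqrt{\zeta/a}\big\rfloor,\qquad T=\Big\lfloor\frac{b\Delta}{243\varepsilon^2}\Big\rfloor,$$

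and let $f(x)=b\rho^2H(\sqrt Kx/\rho)$. A large $C_1$ ensures $T\ge4$. Here $m_s=e_s^Tx/\rho$ for orthonormal vectors $e_s$. The Hessian of $f$ is a constant matrix of norm at most $4bK^2$, minus $b\sum_s\psi_s'(m_s)e_se_s^T$.

It follows that $\|\nabla^2f\|\le\zeta$. Since $\rho\ge\varepsilon/a$,

$$\omega_*(t)\le bC_0\min\{4,t^2/\rho^2\}\le a\min\{1,(at/\varepsilon)^2\}\le W(t).$$

The initial gap is at most $3Tb\rho^2\le\Delta$. At each of the first $K\lfloor T/2\rfloor\ge c\Delta\sqrt{\zeta a}/\varepsilon^2$ queries, $\|g\|>b\rho/9=\varepsilon$. □

In this range of $a$, and with $L_0\le\zeta$, Algorithm 2.1 is therefore optimal up to an absolute factor and the additive term $N_0$.

For $W(t)=Mt^\sigma$ with $0<\sigma\le2$, the range includes all small $\varepsilon$. The hard function also satisfies

$$\|\nabla^jf(x)-\nabla^jf(y)\|\le a\rho^{2-j}\min\{1,\|x-y\|/\rho\}\qquad(j=2,3),$$

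and $a\rho^{-\sigma}\le M$. So it belongs to the corresponding Hölder class of Remark 3.1, and the exponent in (3.9) is optimal for that class too.

### 4.2 The unmodified algorithm

**Theorem 4.2.** *Fix $\zeta,\Delta>0$ and the parameters in (1.2), (1.3), and (2.1). There is $c>0$ such that the following holds for all small $\varepsilon$. On some strictly convex quadratic in $\mathbb R^2$ satisfying Assumption 1, the algorithm of [1] has a run with YWL steps and $\|g_k\|>\varepsilon$ for all $k<c\varepsilon^{-2}$.*

*Proof.* Take $f(\xi_1,\xi_2)=(m\xi_1^2+\zeta\xi_2^2)/2$ with $m=4\varepsilon^2/\Delta$, and start where $g_0=(2\varepsilon,2\varepsilon)$. Assumption 1 holds for small $\varepsilon$.

For a pair $(g,d)$ satisfying (3.1), let $b$ be the second coordinate of $d$ and put $\gamma=-g^Td$. Put also $\kappa=c_1/c_2$, $\tau_0=\tau-\iota_1$, and $J=[1-2\tau_0/3,\,1-\tau_0/3]$. We use steps $\alpha=t\gamma/(\zeta b^2)$ with $t\in J$. The next gradient is

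$$g_+=g+(\chi,\ t\gamma/b),\qquad|\chi|\le m\alpha\|d\| .$$

*Claim.* There are $\nu\in(0,1/2]$ and $\chi_0\in(0,1]$, independent of $m$, with this property: if $\|g\|=1$ and $b\ne0$, some $t\in J$ gives $|b_+|\ge\nu\|d_+\|>0$ for all $|\chi|\le\chi_0$.

If $|b|\le\kappa^2\|d\|/15$, then $\|g_+\|\ge4/\kappa$, while the first coordinate of $g_+$ has modulus at most $2$. Since $-g_+^Td_+\ge\kappa\|g_+\|\|d_+\|$, we get $|b_+|\ge\kappa\|d_+\|/2$.

The pairs with $|b|\ge\kappa^2\|d\|/15$ form a compact set. On it, $d_+$ is bounded and continuous in $(g,d,t,\chi)$. It therefore suffices to show that, for each pair and $\chi=0$, $b_+$ does not vanish on all of $J$.

Let $q_0$ and $q$ be the second coordinates of $g$ and $g_+$. Substitution in (2.1) gives $b_+=-\eta_1q+(1-\eta_1)P(q)/\delta$, where

$$P(q)=(b+\gamma q_0)q^2-(\gamma+bq_0)q+\gamma q_0(1-q_0^2).$$

As polynomials in $q$, the quantities $\alpha$, $d^Ty^*$, and $\|y^*\|^2$ have degrees exactly $1$, $2$, and $4$. Write $\delta=\delta'+\eta_4\|d\|^2$. If $b_+$ vanished on $J$, one branch of $\delta'$ would be active for infinitely many $q$. For that branch,

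$$(\eta_1q\delta')^2=\big((1-\eta_1)P(q)-\eta_1\eta_4\|d\|^2q\big)^2$$

would be a polynomial identity. The right side has degree at most $4$. The left side has degree at least $6$ unless $\delta'=\eta_3$.

In the remaining case, $P$ must be a nonzero multiple of $q$. Its quadratic and constant coefficients then vanish, so $b=-\gamma q_0$ and $q_0^2=1$. But then its linear coefficient vanishes too. This proves the claim. The case $\eta_1=1$ also covers the choice $d_1=-g_1$ made in [1].

*The run.* Initially $|b|\ge\nu\|d\|$. Whenever this holds, $\alpha\le\bar\alpha:=1/(\zeta\nu^2c_1)$, so $|\chi|\le\chi_0\|g\|$ for small $m$. The update is positively homogeneous in $(g,d,\chi)$. Hence the claim preserves $|b|\ge\nu\|d\|$ at every iteration.

The ratio of $\alpha$ to the exact minimizing step lies between $t$ and $t(1+m/(\zeta\nu^2))$. For small $m$ it lies in $[1-\tau_0,1]$. Thus $f$ decreases by at least $\alpha\gamma/2$, and $g_+^Td\ge-\tau_0\gamma$. These inequalities imply (1.2) and (1.3).

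They also give $\sum_j\|s_j\|^2\le2\bar\alpha c_2^2\Delta/c_1$. To reach $\|g_k\|\le\varepsilon$, the first coordinate must move by at least $\Delta/(4\varepsilon)$. Hence $(\Delta/(4\varepsilon))^2\le k\sum_j\|s_j\|^2$, which proves the theorem. □

## 5 Nonlinear equations

We now consider the system

$$h(x)=0,\tag{5.1}$$

where $h:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with a symmetric Jacobian. Then $h=\nabla f$ for a potential $f$, but only $h$ can be evaluated. This is the gradient-only model. Unlike [1, Sect. 5], we assume symmetry and do not assume monotonicity.

In the cycle we take $g=h$ and use the two-point Radau rule

$$D(u,v)=\frac14\Big[h(v)+3h\Big(\frac{v+2u}3\Big)\Big]^T(u-v).\tag{5.2}$$

**Algorithm 5.1**

- **Step 1:** Given $x_0$ and $\varepsilon,\zeta,a>0$, set $\mu=50a$, $K=\max\{2,\lceil\sqrt{\zeta/\mu}\,\rceil\}$, $L=\mu K^2$, and $k=0$.
- **Step 2:** If $\|h(x_k)\|\le\varepsilon$, stop.
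- **Step 3:** Obtain $x_{k+1}$ from Cycle$(x_k,L,K,2\varepsilon)$, using (5.2) and omitting test (b).
- **Step 4:** Increase $k$ by one and go to Step 2.

## 6 The complexity of Algorithm 5.1

**Assumption 2.** The potential $f$ satisfies Assumption 1, and $a\in(0,\zeta]$ satisfies $\omega_*(\varepsilon/a)\le a$.

**Lemma 6.1.** *For $\ell=\|u-v\|>0$, the rule (5.2) satisfies*

$$|D(u,v)-f(u)+f(v)|\le\tfrac12\omega_*(\ell)\ell^2 .$$

*Proof.* Put $\varphi(t)=f(v+t(u-v)/\ell)$. Taylor's formula gives

$$f(u)-f(v)-D(u,v)=\int_0^\ell Q(t)\varphi''(t)\,dt,\qquad Q(t)=\ell-t-\tfrac{3\ell}4\mathbf 1_{[0,2\ell/3]}(t).$$

Here $|Q|\le\ell/2$ and $\int Q=\int tQ=0$. We may therefore replace $\varphi''$ by its difference $\psi$ from its affine interpolant at $0$ and $\ell$.

Let $|\psi|$ attain its maximum $m$ at $t$, and put $s=\min\{t,\ell-t\}$. One of $\psi(t\pm s)$ is zero, so

$$m\le|\psi(t+s)-2\psi(t)+\psi(t-s)|\le\omega_*(\ell).$$

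The estimate follows. □

**Theorem 6.1.** *Under Assumption 2, Algorithm 5.1 finds a point with $\|h(x)\|\le\varepsilon$ after at most*

$$C\left(\frac{\Delta\sqrt{\zeta a}}{\varepsilon^2}+\sqrt{\frac\zeta a}\right)$$

*evaluations of $h$, and it never evaluates $f$.*

*Proof.* Since $L\ge\zeta$, test (b) would never end the cycle, so omitting it changes nothing. We have $r=\varepsilon/(100\mu)$ and $6r\le\varepsilon/a$. Hence $\omega_*(6r)\le a=\mu/50$, and Lemma 6.1 gives (3.4).

Lemma 3.4 now excludes the labels *stiff* and *null*. The label *small* ends the algorithm. Each descent lowers $f$ by at least $\varepsilon^2/(10^4\mu)$, so there are at most $1+10^4\mu\Delta/\varepsilon^2$ cycles. Each costs at most $CK$ evaluations, and $K\le2\sqrt{\zeta/a}$. □

For an integer $p\ge3$, let $\mathcal H_p$ be the class of $C^\infty$ functions, in all dimensions, with $f(0)-\inf f\le1$ whose derivatives of orders $1,\dots,p$ along every unit-speed line are $1$-Lipschitz.

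**Corollary 6.1.**

1. *Under the hypotheses of Theorem 4.1, the deterministic query complexity of $\mathcal F(\Delta,\zeta,W)$ is $\Theta(\Delta\sqrt{\zeta a_W(\varepsilon)}/\varepsilon^2)$, with or without function values.*
2. *For fixed $p\ge3$ and $\varepsilon\to0$, the query complexity of $\mathcal H_p$ is $\Theta_p(\varepsilon^{-5/3})$. This holds for deterministic and randomized methods, with or without function values.*

*Proof.* Part 1 combines Theorems 4.1 and 6.1. The term $\sqrt{\zeta/a}$ is absorbed because $a\ge C_1\varepsilon^2/\Delta$.

On $\mathcal H_p$ we may take $\zeta=\Delta=1$, and $\omega_*(t)\le t^2$. Theorem 6.1 with $a=\varepsilon^{2/3}$ gives the upper bound in part 2. For the lower bound, [11, Theorem 2.1] states that, for small $\varepsilon$, every randomized method using values and gradients needs at least $c_p\varepsilon^{-5/3}$ queries to succeed with probability $2/3$ on all of $\mathcal H_p$. □

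## 7 Conclusion

We have strengthened the convergence theorem of Yuan and Hu by adding an acceleration cycle to their iteration.

(i) Under Assumption 1, Algorithm 2.1 keeps the conclusion $\|g_k\|\to0$ and satisfies (3.6) without knowing any problem constant. For Hölder second or third derivatives, its order in $\varepsilon$ is optimal among deterministic methods.

(ii) For Lipschitz first and third derivatives, the dimension-free complexity is $\Theta(\varepsilon^{-5/3})$, with no logarithmic factor. When the two Lipschitz constants are known, function values are unnecessary.

(iii) These are worst-case results. The absolute constants have not been optimized, and we report no numerical experiments.
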